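# A Short Convergence Proof for the Infinity Norm Rule in Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Xing and Nan proved that a linear neuron governed by the infinity norm rule aligns its weight vector with the principal eigenvector. This paper gives a simpler proof under the same hypotheses. One application of the product rule yields global existence, uniqueness and a formula for the solution, from which convergence is read off. No Lipschitz estimate, a priori bound, existence theorem or continuation theorem is needed. The formula also shows that the weight vector itself converges, and that its infinity norm tends to the largest eigenvalue.**

***Index Terms*— Principal component analysis; Infinity norm; Integrating factor; Convergence.**

## I. Introduction

Principal component analysis (PCA) looks for the directions in which a data set varies most. For zero mean data with correlation matrix $R\in\mathbb R^{n\times n}$, the first such direction is an eigenvector for the largest eigenvalue of $R$. A single linear neuron can learn it by combining Hebbian growth of its weight vector $w(t)\in\mathbb R^n$ with a decay term.

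The classical example is due to Oja [1] (the **OJA rule**). Its averaged form is the ordinary differential equation (ODE)

$$\frac{dw}{dt}=Rw-(w^TRw)\,w, \tag{1}$$

which Wyatt and Elfadel [2] solved explicitly. Y. Liu, You and Cao [3] studied a cheaper decay term (the **2-norm rule**),

$$\frac{dw}{dt}=Rw-\|w\|_2^2\,w, \tag{2}$$

and Y. Liu and You [4] used an analytic solution to study the **1-norm rule**

$$\frac{dw}{dt}=Rw-\|w\|_1\,w. \tag{3}$$

The subject of this paper is the **$\infty$-norm rule** of L. Liu, Xing and Nan [5],

$$\frac{dw}{dt}=Rw-\|w\|_\infty\,w,\qquad \|w\|_\infty=\max_{1\le i\le n}|w_i|. \tag{4}$$

Their main result [5, Theorem 4] says that a trajectory of (4) aligns with the principal eigenvector unless it starts orthogonal to it. Their proof, the only one for (4) that we know of, has three stages.

1) A local Lipschitz estimate and the general existence theorem for ODEs give a unique solution for a short time.
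2) An energy estimate, split into cases, bounds the solution so that it can be continued for all time.
3) The equation is integrated in eigenvector coordinates, and the decay term is cancelled by taking ratios.

Most of the work lies in the first two stages, and we remove both. The integrating factor of the third stage, $\exp\int_0^t\|w(s)\|_\infty\,ds$, is left in [5] as an unknown function of the trajectory. It can in fact be computed from the initial value, and doing so constructs the trajectory for all time. The final cancellation is the same as in [5].

Removing a scalar decay term by rescaling is an old idea, and we do not claim it. It goes back to the Bernoulli equation. It was applied to Eigen's selection equations in [6][7], and it is standard for abstract logistic equations $u'=Au-F(u)u$, see [8][9]. Quotient formulas like (5) below are familiar from those settings and from the explicit solutions of PCA rules [2][3][4], which are the closest earlier work. Our contribution is to arrange the rescaling for (4) as a single identity, which gives existence when read in one direction and uniqueness when read in the other.

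## II. Convergence Analysis

As in [5], let $R$ be symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\cdots\ge\lambda_n>0$ and corresponding orthonormal eigenvectors $S_1,\dots,S_n$. The matrix $e^{tR}$ is given by $e^{tR}S_i=e^{\lambda_it}S_i$, so its derivative is $e^{tR}R$ and its inverse is $e^{-tR}$. A solution of (4) means a continuously differentiable solution on an interval starting at $t=0$.

*Theorem 1:* For every $\xi\in\mathbb R^n$, the function

$$w(t)=\frac{e^{tR}\xi}{1+\int_0^t\|e^{sR}\xi\|_\infty\,ds},\qquad 0\le t<\infty, \tag{5}$$

solves (4) with $w(0)=\xi$. Every solution with this initial value agrees with (5) on its interval of definition.

*Proof:* Let $w$ be a differentiable vector function, and let $g$ be a positive scalar function with $g'=g\|w\|_\infty$. By the product rule,

$$\frac{d}{dt}\Big[e^{-tR}\,g\,w\Big]=g\,e^{-tR}\Big[w'-Rw+\|w\|_\infty w\Big]. \tag{6}$$

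For existence, let $w$ be the function (5) and let $g\ge1$ be its denominator. Then $w(0)=\xi$ and $g'=\|e^{tR}\xi\|_\infty=g\|w\|_\infty$, so (6) applies. The left bracket is the constant $\xi$. Hence the right bracket vanishes, which is (4).

For uniqueness, let $w$ be any solution with $w(0)=\xi$, and apply (6) with $g(t)=\exp\int_0^t\|w(s)\|_\infty\,ds$. The right bracket vanishes, so the left one is constant, and $gw=e^{tR}\xi$. Thus $g'=\|gw\|_\infty=\|e^{tR}\xi\|_\infty$. Since $g(0)=1$, the function $g$ is the denominator in (5), and $w$ is given by (5). ∎

Write $z_i(t)=S_i^Tw(t)$ for the coordinates of the solution in the eigenvector basis. The main theorem of [5] is now immediate.

*Theorem 2 (main theorem):* If $z_1(0)\ne0$, then $z_1(t)\neq0$ for all $t\ge0$, and $\lim_{t\to\infty}w(t)/z_1(t)=S_1$.

*Proof:* By (5), $w(t)$ is a positive multiple of $\sum_i z_i(0)e^{\lambda_it}S_i$. Therefore $z_1(t)\ne0$ and

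$$\frac{w(t)}{z_1(t)}=S_1+\sum_{i=2}^n\frac{z_i(0)}{z_1(0)}\,e^{-(\lambda_1-\lambda_i)t}S_i\longrightarrow S_1, \tag{7}$$

because $\lambda_1>\lambda_i$ for $i\ge2$. ∎

The proof of the main theorem ends here. We add two further consequences of (5). The first recovers the bounds of [5, Theorem 2], although they are no longer needed. The second justifies using $\|w(t)\|_\infty$ to estimate $\lambda_1$, which is done in the experiment of [5] without a proof of convergence.

*Theorem 3:* The solution with $w(0)=\xi$ satisfies

$$\min\{\|\xi\|_2,\lambda_n\}\le\|w(t)\|_2\le\max\{\|\xi\|_2,\sqrt n\,\lambda_1\},\qquad t\ge0. \tag{8}$$

If $z_1(0)\ne0$, then also

$$\lim_{t\to\infty}w(t)=\operatorname{sgn}(z_1(0))\,\frac{\lambda_1S_1}{\|S_1\|_\infty},\qquad \lim_{t\to\infty}\|w(t)\|_\infty=\lambda_1. \tag{9}$$

*Proof:* The case $\xi=0$ is trivial. Otherwise write (5) as $w=u/g$, where $u=e^{tR}\xi\ne0$ and $g'=\|u\|_\infty$. The derivative of $\|u\|_2$ is $u^TRu/\|u\|_2$, which lies between $\lambda_n\|u\|_2$ and $\lambda_1\|u\|_2$. Since $g'\le\|u\|_2\le\sqrt n\,g'$, it lies between $\lambda_ng'$ and $\sqrt n\,\lambda_1g'$. Integrating and dividing by $g$ gives

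$$\frac1g\|\xi\|_2+\Big(1-\frac1g\Big)\lambda_n\le\|w\|_2\le\frac1g\|\xi\|_2+\Big(1-\frac1g\Big)\sqrt n\,\lambda_1. \tag{10}$$

As $g\ge1$, both bounds are convex combinations, and (8) follows.

Now let $z_1(0)\neq0$. We have $e^{-\lambda_1t}u(t)\to z_1(0)S_1$. Since $e^{\lambda_1t}\to\infty$, l'Hôpital's rule gives

$$\lim_{t\to\infty}\frac{g(t)}{e^{\lambda_1t}}=\lim_{t\to\infty}\frac{\|u(t)\|_\infty}{\lambda_1e^{\lambda_1t}}=\frac{|z_1(0)|\,\|S_1\|_\infty}{\lambda_1}>0. \tag{11}$$

Dividing the limit of $e^{-\lambda_1t}u(t)$ by (11) yields (9). ∎

## III. Numerical Example

Formula (5) allows the behavior of the rule to be illustrated by exact computation. Take

$$R=\begin{bmatrix}5&2\\2&2\end{bmatrix},\qquad \xi=\begin{bmatrix}5\\5\end{bmatrix}=3\begin{bmatrix}2\\1\end{bmatrix}+\begin{bmatrix}-1\\2\end{bmatrix}.$$

The last two vectors are eigenvectors for $\lambda_1=6$ and $\lambda_2=1$. For $t\ge0$ both entries of $e^{tR}\xi$ are positive and the first is at least the second, so

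$$w(t)=\frac{1}{e^{6t}-e^t+1}\begin{bmatrix}6e^{6t}-e^t\\3e^{6t}+2e^t\end{bmatrix}\longrightarrow\begin{bmatrix}6\\3\end{bmatrix}, \tag{12}$$

in agreement with (9). The error of the eigenvalue estimate is

$$\varepsilon(t)=\|w(t)\|_\infty-\lambda_1=\frac{5e^t-6}{e^{6t}-e^t+1}. \tag{13}$$

It starts at $-1$, is positive for all $t>\ln(6/5)$, and tends to zero.

This overshoot gives another reason to avoid the energy argument. The proof of [5, Theorem 2] asserts that a trajectory starting in the cube $\|w\|_\infty\le\lambda_1$ stays in it, and (13) shows that this can fail. The bounds stated in that theorem are nevertheless correct, by Theorem 3.

## IV. Conclusion

The convergence theorem for the $\infty$-norm rule, including global existence and uniqueness of the trajectory, follows from the identity (6) and an eigenvector expansion. Theorems 1 and 2 use only that $\|\cdot\|_\infty$ is continuous, nonnegative and positively homogeneous of degree one, so their proofs hold unchanged for every norm, including the one in (3). Like the theorems of [5], these results concern the averaged equation. The stochastic on-line iteration requires a separate analysis.

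## References

[1] E. Oja, "A simplified neuron model as a principal component analyzer", *J. Math. Biol.*, vol. 15, pp. 267–273, 1982.

[2] J. L. Wyatt, Jr. and I. M. Elfadel, "Time-domain solutions of Oja's equations", *Neural Computation*, vol. 7, pp. 915–922, 1995.

[3] Y. G. Liu, Z. You, and L. Cao, "A simple functional neural network for computing the largest and smallest eigenvalues and corresponding eigenvectors of a real symmetric matrix", *Neurocomputing*, vol. 67, pp. 369–383, 2005.

[4] Y. G. Liu and Z. You, "A concise functional neural network for computing the extremum eigenpairs of real symmetric matrices", ISNN 2006, LNCS 3971, pp. 405–413, 2006.

[5] L. Liu, H. Xing, and D. Nan, "Infinity norm based neural network algorithm for principal component analysis".

[6] C. J. Thompson and J. L. McBride, "On Eigen's theory of the self-organization of matter and the evolution of biological macromolecules", *Math. Biosci.*, vol. 21, pp. 127–142, 1974.

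[7] B. L. Jones, R. H. Enns, and S. S. Rangnekar, "On the theory of selection of coupled macromolecular systems", *Bull. Math. Biol.*, vol. 38, pp. 15–28, 1976.

[8] G. F. Webb, "Logistic models of structured population growth", *Comput. Math. Appl.*, vol. 12A, pp. 527–539, 1986.

[9] J. Dyson, R. Villella-Bressan, and G. F. Webb, "Asymptotic behaviour of solutions to abstract logistic equations", *Math. Biosci.*, vol. 206, pp. 216–232, 2007.
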